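# How Smooth Can a Simulator Be? Optimal Base Measures for Weighted MMD Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimally-weighted estimators of the maximum mean discrepancy (MMD) converge at rate $m^{-l/s}$ when the model is simulated by applying a generator with $l$ derivatives to $s$ random inputs. Neither number is determined by the model, and the guarantee requires no smoothness of the input density. We ask how smooth the generators can be made when this density is chosen freely but shared by all parameter values. For models with $q$ parameters, $d$-dimensional data and a likelihood of Hölder smoothness $\beta$, the answer changes abruptly at $\beta=q/2$. The optimal worst-case smoothness is $(\alpha+1)s/d-(s-d)/2$, where $\alpha=\beta$ below the threshold and $\alpha=\beta\max\{1,(s-d)/q\}$ above it. We prove matching bounds whenever this value exceeds $s$. Above the threshold, smoothness grows quadratically in the number of inputs, and reparameterisation yields every polynomial rate. Below it, the exponent $l/s$ stays bounded.

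## 1. Introduction

Likelihood-free inference fits a model by comparing its simulations with data, often through the MMD (Gretton et al., 2012). When simulations are expensive, the number $m$ needed to estimate this distance determines the cost of inference. Independent, equally-weighted samples give an error of order $m^{-1/2}$, and quasi-Monte Carlo gives nearly $m^{-1}$ (Niu et al., 2023). The optimally-weighted (OW) estimator of Bharti et al. (2023) gives $m^{-l/s}$, where $l$ is the smoothness of the generator and $s$ is the dimension of the base measure from which its inputs are drawn.

A model can be written in terms of a generator and a base measure in many ways. Bharti et al. leave the choice open and suggest keeping $s$ small. Transport theory appears to support this: a density of smoothness $\beta$ in dimension $d$ has a generator of smoothness $\beta+1$ with $s=d$ uniform inputs. The resulting exponent $(\beta+1)/d$ is the best general one we know of in the literature.

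However, the OW estimator has an unusual feature. Its weights integrate against the base measure exactly, so a rough base density does not affect the rate. For a single distribution we could therefore put all the roughness in the base measure and use the identity as the generator. In inference, one base measure has to serve a continuum of parameter values. *How much of the roughness of a whole model can be moved into a single base measure?*

In this paper, we answer this question for likelihoods of smoothness $\beta$ with $q$ parameters. If $\beta>q/2$, a nearly uniform base measure gives generators of smoothness about $\beta s^2/(qd)$ for large $s$. Adding inputs then improves the exponent without limit. If $\beta<q/2$, there are models for which no base measure gives more than linear growth in $s$. In both regimes we identify the exact smoothness over an explicit range.

Section 2 reviews the OW estimator and Section 3 describes our construction. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 lists what remains open. All proofs are in the supplement.

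## 2. Background

For $l>0$, $\mathcal C^l$ denotes the functions with $\lceil l\rceil-1$ bounded derivatives, the highest of which are Hölder continuous with exponent $l-\lceil l\rceil+1$. We write $|A|$ for the volume of a set, and $|a|_2$, $|a|_\infty$ for vector norms.

**Simulator-based models.** A *parameterisation* of a model $\{\mathbb P_\theta:\theta\in\Theta\}$ on $\mathbb R^d$ consists of a base measure $\mathbb U$ on $\mathcal U\subset\mathbb R^s$, which does not depend on $\theta$, and generators $G_\theta:\mathcal U\to\mathbb R^d$ with $(G_\theta)_\#\mathbb U=\mathbb P_\theta$. We use the conditions of Bharti et al. (2023).

**Assumption 1.** $\mathcal U$ is bounded, open and convex. $\mathbb U$ has a density $f$ bounded above and away from zero, and each $\mathbb P_\theta$ has a bounded density.

**Assumption 2.** For some integer $l>s/2$, each $G_\theta$ has bounded partial derivatives up to order $l$.

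**Optimally-weighted estimators.** For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$,
$$\mathrm{MMD}_k(\mathbb P,\mathbb Q)=\sup_{\|\varphi\|_{\mathcal H_k}\le1}\Big|\int\varphi\,d\mathbb P-\int\varphi\,d\mathbb Q\Big|.$$
Given points $u_1,\dots,u_m$ and a second kernel $c$ on $\mathcal U$, the OW estimator replaces $\mathbb P_\theta$ by $\mathbb P_\theta^{m,w}=\sum_iw_i\delta_{G_\theta(u_i)}$. The weights minimise $\mathrm{MMD}_c(\mathbb U,\sum_iw_i\delta_{u_i})$, so they are the same for every $\theta$.

**Theorem 1** (Bharti et al., 2023, Lemma 4 and Theorem 4, building on Wynne et al., 2021). *Let Assumptions 1 and 2 hold. Let $k$ be a squared-exponential kernel, let $c$ be a Matérn kernel of order $\nu_c=l-s/2$, and let the points have fill distance $\mathcal O(m^{-1/s})$. Then $\mathrm{MMD}_c(\mathbb U,\sum_iw_i\delta_{u_i})=\mathcal O(m^{-l/s})$, and for every distribution $\mathbb Q$,*
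$$|\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)|=\mathcal O(m^{-l/s}).$$

Their stated assumption allows $\nu_c\le l$, whereas their proof uses $\nu_c\le l-s/2$. We follow the proof.

**Smoothness of transport maps.** The benchmark for $s=d$ is classical.

**Theorem 2** (Dacorogna and Moser, 1990, with the support control of Teixeira, 2017). *Let $\beta>0$ be a non-integer. Let $p\in\mathcal C^\beta([0,1]^d)$ be a positive probability density equal to one near the boundary. Then $p$ is the image of the uniform distribution under a $\mathcal C^{\beta+1}$ diffeomorphism of the cube.*

## 3. Model-Adapted Base Measures

We now outline the construction. Put $r=s-d$ and split the input as $u=(z,y)\in[0,1]^d\times[0,1]^r$. For each $y$, the generator $G_\theta(\cdot,y)$ will be the inverse of a diffeomorphism $Z_\theta(\cdot,y)$ of $[0,1]^d$. The simulated data then have density
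$$x\longmapsto\int_{[0,1]^r}f\big(Z_\theta(x,y),y\big)\,\det D_xZ_\theta(x,y)\,dy.\tag{1}$$
Thus a smooth generator selects the surfaces along which a rough $f$ is averaged. We use this in two ways to produce the detail of $\mathbb P_\theta$ at each wavelength $\lambda$.

**Storing detail in the base density.** We superpose many patterns in $f$, each sheared in $y$ with its own slope. A generator with a matching slope recovers one pattern and averages out the others. About $\lambda^{-r}$ slopes can be distinguished.

With random signs, $I$ patterns of amplitude $A$ change $f$ by about $A\sqrt I$. Resolving the parameter to precision $\delta$ takes $I=\delta^{-q}$ patterns of amplitude $A=\delta^\beta$, so the change is small when $\beta>q/2$. The slopes run out at $\delta=\lambda^{r/q}$, which leaves a residual of size $\lambda^{\beta r/q}$ when $r>q$.

**Spreading the residual over the inputs.** A residual of size $\lambda^\alpha$ has about $\lambda^{-d}$ coefficients. A generator varying on the much longer scale $\rho=\lambda^{d/s}$ has equally many degrees of freedom. We place fixed sign patterns in $f$, so that each degree of freedom acts on $N=(\rho/\lambda)^d$ coefficients. Displacements of size $\lambda^{\alpha+1}\sqrt N=\rho^{\ell(\alpha,s)}$ then suffice, where
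$$\ell(\alpha,s)=\frac{(\alpha+1)s}{d}-\frac{s-d}{2}.\tag{2}$$
The errors made in both steps are smooth, and an ordinary transport map removes them exactly.

**Related methods.** Statistical theory for generative models usually fixes a simple base measure. It then either assumes a smooth generator (Schreuder et al., 2021) or obtains one from the regularity of optimal transport (Caffarelli, 1992; Chae et al., 2023). Space-filling networks treat approximate generation with $s<d$ (Bailey and Telgarsky, 2018; Perekrestenko et al., 2020). We know of no earlier work that optimises smoothness over a shared base measure.

Several ingredients have precedents. Storage by slope is the idea behind angular multiplexing in holography (van Heerden, 1963) and sets with prescribed projections (Falconer, 1986). The spreading step uses Kashin representations (Kashin, 1977; Lyubarskii and Vershynin, 2010). Limiting the ratio of smoothness to dimension by a counting argument goes back to Vitushkin (1954) and Kolmogorov and Tikhomirov (1959). That argument alone does not give the second term in (2), and it does not cover a base measure adapted to the model.

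## 4. Theoretical Guarantees

**Optimal smoothness.** We consider the following models.

**Assumption 3.** $\Theta=[0,1]^q$, and $\mathbb P_\theta$ has a density $p_\theta$ on $\mathcal X=[0,1]^d$. The likelihood $(x,\theta)\mapsto p_\theta(x)$ is positive and belongs to $\mathcal C^\beta(\mathcal X\times\Theta)$. It equals one for $x$ outside a compact set $\mathcal X_0\subset(0,1)^d$.

The last condition removes boundary effects, as in Theorem 2. For $s\ge d$, define
$$\alpha_s=\begin{cases}\beta,&\beta\le q/2,\\ \beta\max\{1,(s-d)/q\},&\beta>q/2,\end{cases}\qquad\qquad \ell_s=\ell(\alpha_s,s).$$

**Theorem 3.** *Let Assumption 3 hold, and let $s>d$, $s/d<l<\ell_s$ and $\eta\in(0,1)$. Then the model has a parameterisation on $(0,1)^s$ whose base density is continuous and satisfies $|f-1|\le\eta$, and whose generators satisfy*
$$\sup_{\theta\in\Theta}\|G_\theta\|_{\mathcal C^l}<\infty.$$

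The converse allows any bounded base density. It assumes neither uniform bounds on the generators nor any regularity of $\theta\mapsto G_\theta$.

**Theorem 4.** *Let $\beta\ne q/2$. There is a model satisfying Assumption 3 with the following property. For every $s\ge d$, every base measure with bounded density on a bounded open convex subset of $\mathbb R^s$, and every*
$$l>\max\{\ell_s,\ s-d+1,\ s/2\},\tag{3}$$
*the set of $\theta$ for which $\mathbb P_\theta$ has a $\mathcal C^l$ generator is meagre in $\Theta$.*

*If countably many such base measures are specified in advance, the model can also be chosen so that, for these measures, the conclusion holds with $\ell(\beta,s)$ in place of $\ell_s$.*

Note that $s-d+1\ge s/d$. For $\beta\neq q/2$, Theorems 2–4 therefore show that **$\ell_s$ is exactly the supremum of the smoothness attainable for all models, whenever $\ell_s>\max\{s-d+1,s/2\}$.** This covers every $s\ge d$ when $\beta\ge 3d/2-1$, and all large $s$ when $\beta>q/2$. The last part of Theorem 4 shows that quadratic growth requires a base measure adapted to the model.

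**Sample complexity.** The two regimes have different consequences for the OW estimator.

**Corollary 1.** *(i) Let $\beta>q/2$ and let Assumption 3 hold. For every $a>0$ there is a parameterisation satisfying Assumptions 1 and 2 for which the estimator of Theorem 1 obeys*
$$\sup_{\theta\in\Theta}\ \sup_{\mathbb Q}\ |\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)|=\mathcal O(m^{-a}).$$

*(ii) Let $\beta<q/2$. There is a model satisfying Assumption 3 for which every parameterisation satisfying Assumptions 1 and 2 has $l/s\le\max\{(\beta+1)/d,\,1\}$.*

Part (ii) limits the exponent that Theorem 1 can certify. It is not a lower bound on the error for a particular point set.

**Computational cost.** Our construction uses the likelihood, so it describes what reparameterisation can achieve and is not an algorithm for a black-box simulator. The constant in part (i) depends on $a$. The map $\theta\mapsto G_\theta$ is generally discontinuous, which Theorem 1 permits but gradient-based inference does not.

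## 5. Examples

Take scalar data and a Lipschitz likelihood, so that $d=\beta=1$. One parameter puts the model above the threshold, and three put it below. In both cases $\ell_s$ is the exact worst-case supremum for every $s$.

| Number of inputs $s$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $q=1$: smoothness $\ell_s$ | 2 | 3.5 | 8 | 23 | 95.5 |
| $q=1$: ratio $\ell_s/s$ | 2 | 1.75 | 2.67 | 4.6 | 9.55 |
| $q=3$: smoothness $\ell_s$ | 2 | 3.5 | 5 | 8 | 15.5 |
| $q=3$: ratio $\ell_s/s$ | 2 | 1.75 | 1.67 | 1.6 | 1.55 |

For $q=3$, the ratio is largest with a single input, as Bharti et al. suggest. For $q=1$, a second input lowers the ratio and every further input raises it. In particular, every such one-parameter model can be simulated exactly from three nearly uniform inputs by generators with seven bounded derivatives, although its densities are only Lipschitz.

## 6. Conclusion

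We determined how smooth the generators of a model can be made by choosing a common base measure. When the likelihood has more than $q/2$ derivatives, the exponent $l/s$ can be made arbitrarily large. When it has fewer, adapting the base measure to the model brings no worst-case gain in the range where our bounds match.

We have not settled the critical case $\beta=q/2$, the exact smoothness when $\ell_s\le\max\{s-d+1,s/2\}$, or likelihoods that remain rough up to the boundary. It would also be useful to know how much of the gain survives when the generator must be differentiable in $\theta$.

## References

- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.
- Bharti, A., Naslidnyk, M., Key, O., Kaski, S. and Briol, F.-X. (2023). Optimally-weighted estimators of the maximum mean discrepancy for likelihood-free inference. *ICML*.
- Caffarelli, L. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5.
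- Chae, M., Kim, D., Kim, Y. and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR* 24.
- Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C* 7.
- Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41.
- Falconer, K. (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41.
- Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
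- Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56.
- Niu, Z., Meier, J. and Briol, F.-X. (2023). Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. *Electron. J. Stat.* 17.
- Perekrestenko, D., Müller, S. and Bölcskei, H. (2020). Constructive universal high-dimensional distribution generation through deep ReLU networks. *ICML*.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
- Sard, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48.
- Schreuder, N., Brunel, V.-E. and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. *ALT*.
- Teixeira, P. (2017). Dacorogna–Moser theorem on the Jacobian determinant equation with control of support. *Discrete Contin. Dyn. Syst.* 37.
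- van Heerden, P. (1963). Theory of optical information storage in solids. *Applied Optics* 2.
- Vitushkin, A. (1954). On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95.
- Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR* 22.

# Supplementary Materials

Appendices A.1–A.4 prove Theorem 3, Appendices A.5–A.6 prove Theorem 4, and Appendix A.7 proves Corollary 1. Throughout, $\lambda=2^{-j}$.

## A. Proof of Theoretical Results

### A.1 Wavelets and channels

Let $r=s-d$ and $L=\lceil l\rceil$. Fix $\alpha<\alpha_s$ with $\ell:=\ell(\alpha,s)>l$. If $\alpha>\beta$, then necessarily $\beta>q/2$ and $q\alpha/\beta<r$. We can therefore fix $\epsilon\in(0,1/3)$ such that
$$q\alpha/\beta<r(1-3\epsilon)\quad\text{if }\alpha>\beta.\tag{4}$$
Since $\ell>s/d$, we can also fix an integer $K>\beta$ with
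$$\epsilon K\ge L+r+1,\qquad(\ell d/s-1)K>L+1.\tag{5}$$
We work at levels $j\ge j_0$, where $j_0$ is sufficiently large. Constants $C$ do not depend on $\theta$, $j$ or $j_0$. We write $\mathcal O_L(\lambda)$ for a function of $x$ whose $C^L$ norm is at most $C\lambda$.

**Wavelets.** Take a tensor-product basis of compactly supported orthonormal wavelets of class $C^{K+L}$ with at least $K$ vanishing moments (Daubechies, 1988). Each of the $2^d-1$ mother wavelets $\Psi$ has a one-dimensional wavelet factor in some coordinate direction $e$. Hence
$$\Psi=\partial_e\Psi^{(-1)}=\partial_e^K\Psi^{(-K)}$$
for compactly supported functions $\Psi^{(-1)},\Psi^{(-K)}\in C^{K+L}$.

Write $\Psi_j[a](x)=\sum_{n\in\mathbb Z^d}a_n\Psi(2^jx-n)$. All coefficient sequences below vanish unless the corresponding wavelet meets $\mathcal X_0$. Expanding $p_\theta-1$, extended by zero, gives
$$p_\theta=g_\theta+\sum_{j\ge j_0}\sum_\Psi\Psi_j[a^{j,\Psi}(\theta)],\qquad|a_n^{j,\Psi}(\theta)|\le C\lambda^\beta,\qquad\|a_n^{j,\Psi}\|_{\mathcal C^\beta(\Theta)}\le C.\tag{6}$$
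Both bounds follow from $a_n^{j,\Psi}(\theta)=2^{jd}\int(p_\theta(x)-1)\Psi(2^jx-n)\,dx$, the first using the vanishing moments. For fixed $j_0$, the coarse part $g_\theta$ is bounded in $C^L$ uniformly in $\theta$.

**Channels.** A *channel* consists of a cube $Y\subset[0,1]^r$, a coordinate direction $e$ in $\mathbb R^d$, and a continuous function $W$ of integral zero, compactly supported in the interior of $\mathcal X\times Y$. We use the rescaled coordinate $\bar y\in[-\frac12,\frac12]^r$ on $Y$, but take norms in the original variables.

A *setting* of the channel is a smooth real function $v(x,\bar y)$, compactly supported in the same open set, such that

- $\int v(x,\bar y)\,d\bar y=0$ for every $x$;
- $|\partial_ev|\le1/2$;
- $\partial_ev=0$ wherever $W(x+ve,\bar y)\ne0$.

The map $x\mapsto x+ve$ is then a diffeomorphism of $\mathcal X$ with Jacobian $1+\partial_ev$. If $f=1+W$ and $Z=x+ve$ on $\mathcal X\times Y$, the contribution of $Y$ to (1) is
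$$\int_Y\big(1+W(x+ve,\bar y)\big)(1+\partial_ev)\,dy=|Y|+|Y|\int W(x+ve,\bar y)\,d\bar y.\tag{7}$$
We call the last term the *output*. By a change of variables, it integrates to zero in $x$. Settings will depend on $\theta$, while channels will not.

### A.2 Storage

Fix $j$ and a mother wavelet $\Psi$ with direction $e$.

**Lemma 1.** *Let $Y$ have side $j^{-4}$. Let $a^1,\dots,a^I$ be coefficient sequences with $|a^i|_\infty\le A\le C$ and $I\le\lambda^{-r(1-3\epsilon)}$. There is a channel on $Y$ with $\|W\|_\infty\le j^CA\sqrt I$ such that, for each $i$ and each choice of sign, some setting with $\|v\|_{C^L}\le j^C\lambda^\epsilon$ has output $\pm\Psi_j[a^i]+\mathcal O_L(\lambda)$.*

*Proof.* The cube $[0,\lambda^\epsilon]^r$ contains at least $\lambda^{-r(1-2\epsilon)}\ge2I$ points at mutual distance at least $\lambda^{1-\epsilon}$. Label $2I$ of them $\mu_i^\pm$. Fix $\psi_0\in C_c^\infty((-\frac14,\frac14)^r)$ with integral one. For signs $\sigma_i$, set
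$$W(z,\bar y)=\frac{\psi_0(\bar y)}{|Y|}\sum_{i=1}^I\sigma_i\Big\{\Psi_j[a^i]\big(z-(\mu_i^+\cdot\bar y)e\big)-\Psi_j[a^i]\big(z-(\mu_i^-\cdot\bar y)e\big)\Big\}.$$
Each summand has integral zero in $z$ and is bounded by $CA$. The sum has Lipschitz constant at most $CIA/\lambda$ in $(z,\bar y)$.

Choose the signs independently and uniformly. Apply Hoeffding's inequality on a grid of mesh $\lambda/I$, which has at most $\lambda^{-C}$ points. With positive probability, the sum is bounded everywhere by $CA\sqrt{Ij}$. Fix such signs.

Let $\chi_0\in C_c^\infty((-\frac12,\frac12)^r)$ be even and equal to one on $[-\frac14,\frac14]^r$. Let $\zeta\in C_c^\infty((0,1)^d)$ equal one on a fixed neighbourhood of $\mathcal X_0$. For $\mu$ among the chosen slopes, put
$$v(x,\bar y)=(\mu\cdot\bar y)\,\chi_0(\bar y)\,\zeta(x).$$
This function is odd in $\bar y$ and satisfies the stated norm bound. The $z$-support of $W$ lies within $C\lambda^\epsilon$ of $\mathcal X_0$, so the cutoffs equal one wherever they affect $W(x+ve,\bar y)$. Thus $v$ is a setting, with output
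$$\sum_{i=1}^I\sum_\pm\pm\sigma_i\int\Psi_j[a^i]\Big(x+\big((\mu-\mu_i^\pm)\cdot\bar y\big)e\Big)\psi_0(\bar y)\,d\bar y.$$

The term with $\mu_i^\pm=\mu$ equals $\pm\sigma_i\Psi_j[a^i]$, so both signs are available. In any other term, $\Delta=\mu-\mu_i^\pm$ has length at least $\lambda^{1-\epsilon}$. Write $\Psi_j[a^i]=\lambda^K\partial_e^K\Psi_j^{(-K)}[a^i]$. On the shifted function, $\partial_e$ acts as $|\Delta|_2^{-2}\Delta\cdot\nabla_{\bar y}$. Integrating by parts $K$ times bounds the $C^L$ norm of the term by
$$C(\lambda/|\Delta|_2)^K\lambda^{-L}\le C\lambda^{\epsilon K-L}.$$
There are at most $2\lambda^{-r}$ such terms, so their sum is $\mathcal O_L(\lambda)$ by (5). ∎

### A.3 Spreading

We need a weak form of Kashin's theorem, and include its standard proof.

**Lemma 2.** *For every $N$ there are $M\le CN\log(2N)$ and $S\in\{\pm1\}^{M\times N}$ such that each $a\in\mathbb R^N$ equals $M^{-1}S^\top t$ for some $t$ with $|t|_\infty\le32|a|_2$.*

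*Proof.* Take independent uniform signs and a unit vector $b$. Each $(Sb)_i$ has second moment one and fourth moment at most three. By the Paley–Zygmund inequality, $|(Sb)_i|\ge1/2$ with probability at least $3/16$. Hence $F(b):=M^{-1}\sum_i|(Sb)_i|\ge1/16$, except with probability $e^{-M/128}$.

The function $F$ is $\sqrt N$-Lipschitz, and the unit sphere has a $(32\sqrt N)^{-1}$-net of size at most $(96\sqrt N)^N$. For a suitable $M\le CN\log(2N)$, some $S$ therefore has $F\ge1/32$ on the sphere. Since $F$ is the support function of the convex set $M^{-1}S^\top[-1,1]^M$, this set contains the ball of radius $1/32$. ∎

**Lemma 3.** *Inside $2^d$ given cubes of side $j^{-4}$ with disjoint interiors, there are finitely many non-overlapping channels with $\|W\|_\infty\le Cj^{-2}$ and the following property. For every sequence $a$ with $|a|_\infty\le C\lambda^\alpha$, they have settings with $\|v\|_{\mathcal C^l}\le j^C\lambda^{(\ell-l)d/s}$ whose outputs sum to $\Psi_j[a]+\mathcal O_L(\lambda)$.*

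*Proof.* Put $R=\lceil\lambda^{-r/s}\rceil$, $N=R^d$ and $\rho=R\lambda$. Then
$$\rho\asymp N^{-1/r}\asymp\lambda^{d/s},\qquad\lambda^{\alpha+1}\sqrt N\asymp\rho^\ell.\tag{8}$$
Partition $\mathbb Z^d$ into blocks $B=Rb+\{0,\dots,R-1\}^d$. Retain the blocks containing an index whose wavelet meets $\mathcal X_0$.

Fix $\zeta_0\in C_c^\infty((-\frac12,\frac32)^d)$ equal to one on $[-\frac14,\frac54]^d$, and let $\zeta_B(x)=\zeta_0(x/\rho-b)$. Since $\lambda=o(\rho)$, this cutoff equals one within distance $\rho/8$ of the supports of the wavelets indexed by $B$. Blocks with the same value of $b$ modulo two have cutoffs with disjoint supports. We treat each of these $2^d$ classes in its own cube $Y$, and sums over $B$ now run over one class.

Take $S$ and $M$ from Lemma 2, indexing the columns of $S$ by $n$ modulo $R$. Place $M$ congruent non-overlapping cubes $Y_i$ in $Y$, with $|Y_i|\ge|Y|/(CM)$. By (8), their sides are at least $j^{-C}\rho$.

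Fix $\chi,\psi\in C_c^\infty((-\frac12,\frac12)^r)$, with $\chi$ odd and nonzero, such that
$$\int\psi\chi^h\,d\bar y=\mathbb 1_{\{h=1\}},\qquad0\le h<K.\tag{9}$$
Such a $\psi$ exists because the powers of $\chi$ are linearly independent. On $\mathcal X\times Y_i$, define
$$W(z,\bar y)=j^{-2}\psi(\bar y)\sum_B\sum_{n\in B}S_{in}\Psi^{(-1)}(2^jz-n),\qquad v(x,\bar y)=\lambda\chi(\bar y)\sum_Bt_{iB}\zeta_B(x).$$
The function $W$ has integral zero, is bounded by $Cj^{-2}$, and does not depend on $a$. Use Lemma 2 to choose the numbers $t_{iB}$ so that
$$j^{-2}|Y_1|\sum_{i=1}^MS_{in}t_{iB}=a_n\quad(n\in B),\qquad|t_{iB}|\le j^C\sqrt N\lambda^\alpha.\tag{10}$$

By (8), $|t_{iB}|\le j^C\lambda^{\ell d/s-1}=o(1)$ and $\|v\|_{\mathcal C^l}\le j^C\rho^{\ell-l}$. Moreover, $v$ is odd in $\bar y$ and is locally constant in $x$ wherever $W(x+ve,\bar y)\ne0$. It is therefore a setting, with output
$$j^{-2}|Y_i|\sum_B\sum_{n\in B}S_{in}\int\Psi^{(-1)}\big(2^jx-n+t_{iB}\chi(\bar y)e\big)\psi(\bar y)\,d\bar y.$$

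By Taylor's theorem and (9), the integral equals $t_{iB}\Psi(2^jx-n)$ plus a remainder of $C^L$ norm at most $C\lambda^{-L}|t_{iB}|^K$. The main terms sum to the required wavelet series by (10). The remainders have boundedly overlapping supports as $n$ varies, and $\sum_i|Y_i|\le1$. They therefore sum to $\mathcal O_L(\lambda)$ by (5). ∎

### A.4 Proof of Theorem 3

**Step 1: one wavelet level.** Fix $j$ and $\Psi$, and write $a(\theta)=a^{j,\Psi}(\theta)$. We construct channels, contained in at most $Cj^2$ cubes of side $j^{-4}$, which for every $\theta$ can be set to have total output
$$\Psi_j[a(\theta)]+\mathcal O_L(j^2\lambda).\tag{11}$$
If $\alpha\le\beta$, this follows from (6) and Lemma 3.

Suppose that $\alpha>\beta$, and let $J=\lceil j\alpha/\beta\rceil$. For $j\le h\le J$, partition $\Theta$ into $2^{hq}$ dyadic cubes. On each cube, let $P_h(\theta)$ be the Taylor polynomial of $a(\theta)$ of degree $\lceil\beta\rceil-1$ at a corner. Then $|a-P_h|_\infty\le C2^{-h\beta}$.

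Set $D_j=P_j$ and $D_h=P_h-P_{h-1}$ for $h>j$. We have $|D_h|_\infty\le C2^{-h\beta}$, where the case $h=j$ uses the first bound in (6). On the $i$th cube of level $h$, with rescaled coordinate $\bar\theta\in[0,1]^q$, equivalence of norms on polynomials gives
$$D_h(\theta)=\sum_{|\gamma|<\beta}\bar\theta^\gamma a^{h,\gamma,i},\qquad|a^{h,\gamma,i}|_\infty\le C2^{-h\beta}.$$

Every number in $[-1,1]$, and in particular $\bar\theta^\gamma$, is within $\lambda^\alpha$ of a sum $\sum_{b=1}^{\lceil j\alpha\rceil}\pm2^{-b}$. For each of the $\mathcal O(j^2)$ triples $(h,\gamma,b)$, apply Lemma 1 to the $2^{hq}$ sequences $2^{-b}a^{h,\gamma,i}$. Their number is admissible by (4), and the resulting channel satisfies
$$\|W\|_\infty\le j^C2^{-h(\beta-q/2)}\le j^C\lambda^{\beta-q/2}.\tag{12}$$

Given $\theta$, set this channel to the index $i$ of the cube containing $\theta$, with the $b$th sign in the expansion of $\bar\theta^\gamma$. The outputs sum to $\Psi_j[\tilde a]+\mathcal O_L(j^2\lambda)$, where
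$$|a(\theta)-\tilde a|_\infty\le C2^{-J\beta}+C\lambda^\alpha\sum_{h\ge j}2^{-h\beta}\le C\lambda^\alpha.$$
Applying Lemma 3 to $a(\theta)-\tilde a$ gives (11).

**Step 2: the base density.** Let $p_-=\min_{x,\theta}p_\theta(x)\in(0,1]$. Fix $\kappa>0$ and a smooth function $\omega:[0,1]^r\to[0,1+p_-/4]$ that has integral one and vanishes near $[0,\kappa]^r$.

The sides of all cubes used in Step 1, over all $\Psi$ and $j\ge j_0$, sum to at most $C\sum_{j\ge j_0}j^{-2}$. For large $j_0$, the cubes therefore fit in $[0,\kappa]^r$ without overlapping.

Define $f=1+\sum W$, summing over all channels. The summands have disjoint supports and integral zero. By (12) and Lemma 3, their uniform norms tend to zero as $j\to\infty$. Hence $f$ is a continuous probability density, and $|f-1|\le\eta$ for large $j_0$. It does not depend on $\theta$.

**Step 3: the generators.** Let $H_\theta$ be the sum of all outputs. It has integral zero. By (6) and (11), we may fix $j_0$ so large that $\|H_\theta\|_\infty\le p_-/2$ for all $\theta$. The same equations show that $\tilde p_\theta=p_\theta-H_\theta$ is bounded in $C^L$, uniformly in $\theta$. For each $y$,
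$$\pi_{\theta,y}(x)=1+\omega(y)\big(\tilde p_\theta(x)-1\big)$$
is a probability density on $\mathcal X$, bounded below by $1-(1+p_-/4)(1-p_-/2)\ge p_-/4$.

Let $F_\theta(\cdot,y)$ be its Rosenblatt (1952) map, whose $i$th component is the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. This is a diffeomorphism of $\mathcal X$ with Jacobian $\pi_{\theta,y}$. It is uniformly $C^L$ in $(x,y)$, and it is the identity where $\omega(y)=0$. Put
$$Z_\theta(x,y)=F_\theta(x,y)+\sum ve,$$
where the sum runs over the settings chosen for $\theta$.

The settings have disjoint supports, and their $\mathcal C^l$ norms decay geometrically in $j$. Thus $(x,y)\mapsto(Z_\theta(x,y),y)$ is a diffeomorphism of $[0,1]^s$, uniformly bounded in $\mathcal C^l$, with Jacobian at least $p_-/4$. Since $l>1$, its inverse $(z,y)\mapsto(G_\theta(z,y),y)$ is also uniformly bounded in $\mathcal C^l$.

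By (1) and (7), the law of $G_\theta$ under $f$ has density
$$1+(\tilde p_\theta-1)\int\omega(y)\,dy+H_\theta=p_\theta.\qquad∎$$

### A.5 Entropy bounds

**Background.** Let $\mathcal E(H,t)$ be the logarithm of the covering number of $H$ at radius $t$, in the Euclidean or $L^2$ norm unless stated otherwise. For bounded $H\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, let $\mathsf w(H)=\mathbb E\sup_{h\in H}|\langle\xi,h\rangle|$. We use four standard facts. The first is due to Kolmogorov and Tikhomirov (1959). The others have absolute constants and can be found in Ledoux and Talagrand (1991, Chapters 3 and 11).

1. A bounded subset of $\mathcal C^l([0,1]^s;\mathbb R^d)$ has entropy at most $Ct^{-s/l}$ in the uniform norm.
2. *Sudakov's inequality:* $\mathcal E(H,t)\le C\mathsf w(H)^2/t^2$.
3. *Dual Sudakov inequality:* the Euclidean unit ball has entropy at most $C\mathsf w(H)^2/t^2$ in the seminorm $x\mapsto\sup_{h\in H}|\langle x,h\rangle|$.
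4. *Dudley's inequality:* if $H$ lies in the centred ball of radius $R$, then $\mathsf w(H)\le CR+C\int_0^{2R}\sqrt{\mathcal E(H,t)}\,dt$.

**Setting.** The notation of Appendices A.1–A.4 is now released. Fix $s\ge d$, $\alpha>0$ and
$$l>\max\{\ell(\alpha,s),\ s-d+1,\ s/2\}.$$
Then $l>s/d$ and $l>d/2$. Also $l>\alpha+1$, because either $\alpha+1\le d/2$ or $\ell(\alpha,s)\ge\alpha+1$.

Fix an integer $M\ge1$ and an open dyadic cube $V\subset(\frac14,\frac34)^d$. Let $\mathcal F$ be the set of measurable functions $[0,1]^s\to[0,M]$. Let $\mathcal G$ be the set of maps $G:[0,1]^s\to\mathbb R^d$ such that
$$\|G\|_{\mathcal C^l}\le M,\qquad DG(u)DG(u)^\top\succeq M^{-1}\mathrm{Id}\quad\text{whenever }G(u)\in V.$$
Since $l>1$ and $V$ is open, $\mathcal G$ is compact in $C^1$. Constants below may depend on these fixed objects, and limits are taken as $\lambda\to0$.

Fix $\Phi\in C_c^\infty((0,1)^d)$ with $\int\Phi=0$ and $\int\Phi^2=1$. Let $V_n=\lambda(n+(0,1)^d)$ run over the $D\asymp\lambda^{-d}$ dyadic cells in $V$, and put $\Phi_n(x)=\Phi(x/\lambda-n)$. Define
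$$T_Gf=\Big(\lambda^{-d/2}\int\Phi_n(G(u))f(u)\,du\Big)_n\in\mathbb R^D.$$

For every $G\in\mathcal G$ and every dyadic cube $Q\subset[0,1]^s$ of side $\rho$,
$$|Q\cap G^{-1}(V_n)|\le C\lambda^d\rho^{s-d}.\tag{13}$$
To see this, subdivide so that $\rho$ is below a small constant. If the intersection is nonempty, some $d\times d$ minor of $DG$ is bounded away from zero at a point of $Q$. Since $DG$ is uniformly Hölder, $G$ is uniformly bi-Lipschitz on every slice of $Q$ in those $d$ coordinates. Fubini's theorem gives (13).

The first lemma shows that a single base density can produce few coefficient vectors.

**Lemma 4.** *Uniformly in $f\in\mathcal F$, we have $\mathcal E(\{T_Gf:G\in\mathcal G\},\lambda^\alpha)=o(D)$.*

*Proof.* Take a dyadic $\rho\asymp\lambda^{d/s-\epsilon}$. Since $l>s/d$ and $l>\ell(\alpha,s)$, we can choose $\epsilon>0$ so small that $\rho^l/\lambda$ is bounded by a positive power of $\lambda$ and
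$$\rho^{2l-d}\lambda^{-2-2\alpha}=o(\lambda^{-d}).\tag{14}$$
By Fact 1, $\mathcal G$ is covered by $\exp(C\rho^{-s})=e^{o(D)}$ uniform balls of radius $\rho^l$ with centres in $\mathcal G$. It suffices to treat one such ball, with centre $G_0$.

Write $g=G-G_0$. Taylor expansion of $\Phi$ to a sufficiently high fixed order $K$ gives
$$T_Gf=T_{G_0}f+\sum_{1\le|\gamma|<K}S_\gamma\big[(g/\lambda)^\gamma\big]+\mathrm{Rem},\qquad|\mathrm{Rem}|_2\le C\lambda^{-d}(\rho^l/\lambda)^K=o(\lambda^\alpha),\tag{15}$$
where the linear maps $S_\gamma$ are
$$(S_\gamma\varphi)_n=\frac{\lambda^{-d/2}}{\gamma!}\int(\partial^\gamma\Phi)\big(G_0(u)/\lambda-n\big)\,\varphi(u)f(u)\,du.$$

Rescale any dyadic cube of side $\rho$ to the unit cube. There, both the uniform norm and the highest Hölder seminorm of $g$ are $\mathcal O(\rho^l)$, and hence so is its $\mathcal C^l$ norm. Each $(g/\lambda)^\gamma$ in (15) therefore has rescaled norm at most $C\rho^l/\lambda$. Telescoping its Taylor polynomials over successive dyadic partitions gives
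$$(g/\lambda)^\gamma=\sum_Q\sum_{|\gamma'|<l}b_{Q,\gamma'}\,\varphi_{Q,\gamma'},\qquad|b_{Q,\gamma'}|\le C\rho_Q^l/\lambda.$$
Here $Q$ runs over dyadic cubes of side $\rho_Q\le\rho$. The function $\varphi_{Q,\gamma'}$ is a monomial in the rescaled coordinates of $Q$, extended by zero.

By (13) and the disjointness of the cells $V_n$,
$$|S_\gamma\varphi_{Q,\gamma'}|_2^2\le C\lambda^{-d}\sum_n|Q\cap G_0^{-1}(V_n)|^2\le C\rho_Q^{2s-d}.$$
There are $\rho_Q^{-s}$ cubes of each size. As $G$ ranges over the ball, the sums in (15) therefore form a set $H$ with
$$\mathsf w(H)\le C\sum_{\rho'\le\rho\text{ dyadic}}(\rho')^{-s}\,(\rho')^{s-d/2}\,\frac{(\rho')^l}{\lambda}\le\frac{C\rho^{l-d/2}}\lambda.$$
Fact 2 and (14) give $\mathcal E(H,\lambda^\alpha/4)=o(D)$. The remainder in (15) is negligible at this radius. ∎

The second lemma limits the number of base densities that generators can distinguish.

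**Lemma 5.** *For every $\epsilon>0$, the set $\mathcal F$ contains a net of radius $C\lambda^\alpha$ in the seminorm $\|f\|_*=\sup_{G\in\mathcal G}|T_Gf|_2$ whose cardinality has logarithm at most*
$$C\lambda^{-d-\min\{2\alpha,\,s-d\}-\epsilon}.$$

*Proof.* Put $\phi_a=\lambda^{-d/2}\sum_na_n\Phi_n$ and $H=\{\phi_a\circ G:|a|_2\le1,\ G\in\mathcal G\}\subset L^2([0,1]^s)$. Then $\|f\|_*=\sup_{h\in H}|\langle f,h\rangle|$. The $\Phi_n$ have disjoint supports, so (13) with $\rho=1$ gives
$$\|\phi_a\circ G\|_2\le C|a|_2,\qquad\|\phi_a\circ G-\phi_a\circ G'\|_2\le C|a|_2\,\|G-G'\|_\infty/\lambda.\tag{16}$$
We give two covering bounds. In either case, the centres can be moved into $\mathcal F$ by doubling the radius.

*First bound.* By (16) and Fact 1,
$$\mathcal E(H,t)\le CD\log(2+C/t)+C(t\lambda)^{-s/l}.$$
Replace $H$ by a finite $\lambda^\alpha$-dense subset $H'$. This changes distances between elements of $\mathcal F$ by $\mathcal O(\lambda^\alpha)$ and reduces the problem to the finite-dimensional span of $H'$. Since $l>s/2$ and $l>s/d$, Fact 4 gives
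$$\mathsf w(H')\le C\big(\lambda^{-d/2}+\lambda^{-s/(2l)}\big)\le C\lambda^{-d/2}.$$
The set $\mathcal F$ is bounded in $L^2$, so Fact 3 gives entropy at most $C\lambda^{-d-2\alpha}$.

*Second bound.* Partition $[0,1]^s$ into dyadic cubes of side $\rho\asymp\lambda^{1+\epsilon/(2s)}$. On each cube, replace $G$ by its Taylor polynomial of degree $\lceil l\rceil-1$ at the centre $u_0$. Replace $\phi_a$ by its Taylor polynomial of degree $K-1$ at $G(u_0)$. The composition lies in a fixed space of piecewise polynomials, of dimension at most $C\rho^{-s}$.

Because $\rho=o(\lambda)$ and $\Phi$ is compactly supported in its cell, the error at $u$ is at most
$$C\Big(\frac{\rho^l}\lambda+\frac{\rho^K}{\lambda^K}\Big)\lambda^{-d/2}\sum_n|a_n|\,\mathbb 1_{V_n}(G(u)).$$
For large $K$, its $L^2$ norm is $\mathcal O(\lambda^\alpha)$, by (13) and $l>\alpha+1$. If $\Pi$ is the orthogonal projection onto the piecewise polynomials, it follows that
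$$\|f-f'\|_*\le C\|\Pi(f-f')\|_2+C\lambda^\alpha\qquad(f,f'\in\mathcal F).$$
Covering a ball in the range of $\Pi$ gives entropy at most $C\rho^{-s}\log(1/\lambda)\le C\lambda^{-s-\epsilon}$. ∎

### A.6 Proof of Theorem 4

**Step 1: a random model.** Choose integers $h_j\ge j$ such that every point of $[1,\infty)$ is a limit point of $h_j/j$. Fix $\omega\in C_c^\infty((0,1)^q)$ equal to one at the centre. With independent uniform signs $\sigma_{j,i,n}$, define
$$p_\theta(x)=1+\sum_{j\ge2}A_j\sum_{i,n}\sigma_{j,i,n}\,\omega(2^{h_j}\theta-i)\,\Phi(2^jx-n),\qquad A_j=\epsilon_0\,j^{-2}2^{-\beta h_j}.$$
Here $i$ indexes the dyadic cubes of side $2^{-h_j}$ in $\Theta$, and $n$ indexes those of side $2^{-j}$ in $[\frac14,\frac34]^d$.

Level $j$ has $\mathcal C^\beta$ norm at most $C\epsilon_0j^{-2}$ and integral zero in $x$. For small $\epsilon_0$, every realisation satisfies Assumption 3.

**Step 2: no base density serves a whole cube of parameters.** Fix $s$, a rational $l$ satisfying (3), objects $M,V,\mathcal F,\mathcal G$ as in Appendix A.5, and a dyadic cube $O\subset\Theta$. We claim that, almost surely, there is no $f\in\mathcal F$ for which every $\theta\in O$ has a generator in $\mathcal G$.

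Choose $\kappa\ge1$ and $\alpha>\beta\kappa$ such that
$$\ell(\alpha,s)<l,\qquad q\kappa>\min\{2\alpha,\,s-d\}.\tag{17}$$
If $\beta<q/2$, take $\kappa=1$ and $\alpha$ slightly above $\beta$. If $\beta>q/2$, take $\kappa$ slightly above $\max\{1,(s-d)/q\}$ and $\alpha$ slightly above $\beta\kappa$.

Let $j\to\infty$ along a subsequence with $h_j/j\to\kappa$. Then $\lambda^\alpha=o(A_j)$. The cube $O$ contains $I=\lambda^{-q\kappa+o(1)}$ centres $\theta_i$ of dyadic cubes of side $2^{-h_j}$. By (17) and Lemma 5, $\mathcal F$ contains a $C\lambda^\alpha$-net of size $e^{o(ID)}$. For each $f'$ in this net, Lemma 4 gives a $\lambda^\alpha$-net $\mathcal N(f')$ of $\{T_Gf':G\in\mathcal G\}$, of size $e^{o(D)}$. All these nets are deterministic.

Condition on the signs at all levels other than $j$. If $G$ generates $\mathbb P_{\theta_i}$ from $f$, then
$$T_Gf=b_i+A_j\lambda^{d/2}\sigma_i.\tag{18}$$
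Here the vectors $b_i$ are fixed by the conditioning, and the vectors $\sigma_i=(\sigma_{j,i,n})_n$ are independent and uniform on $\{\pm1\}^D$. If some $f$ serves all of $O$, then for some $f'$ in the net, every vector on the right of (18) lies within $C\lambda^\alpha$ of $\mathcal N(f')$.

Such a vector lies within $C\lambda^\alpha$ of a given point only if $\sigma_i$ lies in a given Euclidean ball of radius $o(\sqrt D)$. This determines all but $o(D)$ of its signs, and so has probability at most $2^{-D+o(D)}$. By independence over $i$ and a union bound, the event in question is contained in one of probability at most
$$e^{o(ID)}\big(e^{o(D)}\,2^{-D+o(D)}\big)^I\longrightarrow0.$$
This proves the claim. There are countably many choices of $(s,l,M,V,O)$, so we can fix a realisation for which the claim holds for all of them.

**Step 3: arbitrary generators.** Take any base measure as in the theorem. By decreasing $l$ slightly, we may assume that it is rational. Rescale so that $\mathcal U\subset[0,1]^s$, and extend the base density $f$ by zero.

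A $\mathcal C^l$ generator on the convex set $\mathcal U$ extends to a $\mathcal C^l$ map on $\mathbb R^s$, by Whitney's extension theorem. Since $l>s-d+1$, the extension is of class $C^{s-d+1}$. By Sard's theorem (1942), its critical values on $[0,1]^s$ form a compact null set. Some closed dyadic cube in $(\frac14,\frac34)^d$ avoids this set. By compactness, the generator then belongs to $\mathcal G$ for some $V$ and some $M\ge\|f\|_\infty$.

For each such pair $(M,V)$, consider the set of $\theta$ for which $\mathbb P_\theta$ has a generator in $\mathcal G$. This set is closed, because $\mathcal G$ is compact and $\theta\mapsto\mathbb P_\theta$ is continuous. By Step 2, it has empty interior. The set of $\theta$ admitting a $\mathcal C^l$ generator is contained in a countable union of these sets, and is therefore meagre.

Finally, for a base density specified in advance, the net of $\mathcal F$ in Step 2 can be replaced by that single density. The second condition in (17) is then unnecessary, so we may take $\kappa=1$ and $\alpha$ slightly above $\beta$. Adding these countably many almost-sure events proves the last assertion. ∎

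### A.7 Proof of Corollary 1

(i) When $\beta>q/2$, we have $\ell_s/s\to\infty$. Choose $s>d$ and an integer $l$ with $\max\{a,1\}\,s<l<\ell_s$. Apply Theorem 3 with a smoothness strictly between $l$ and $\ell_s$. Assumptions 1 and 2 then hold, with bounds uniform in $\theta$.

For a squared-exponential kernel, the functions $\varphi$ in the unit ball of $\mathcal H_k$ have uniformly bounded derivatives up to order $l$. By the chain rule, the functions $\varphi\circ G_\theta$ form a bounded subset of the Sobolev space $W^{l,2}(\mathcal U)$. This space is norm-equivalent to $\mathcal H_c$ for $\nu_c=l-s/2$. Theorem 1 therefore gives
$$\sup_\theta\mathrm{MMD}_k(\mathbb P_\theta,\mathbb P_\theta^{m,w})\le C\,\mathrm{MMD}_c\Big(\mathbb U,\sum_iw_i\delta_{u_i}\Big)=\mathcal O(m^{-l/s}).$$
The reverse triangle inequality gives the claim for every $\mathbb Q$.

(ii) Take the model of Theorem 4. A generator satisfying Assumption 2 on a convex set belongs to $\mathcal C^l$, and in particular is Lipschitz. Its image has positive volume, so $s\ge d$. Since $\Theta$ is not meagre, Theorem 4 gives
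$$l\le\max\{\ell(\beta,s),\,s-d+1,\,s/2\}\le s\max\{(\beta+1)/d,\,1\}.\qquad∎$$
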